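\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\du}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{Construction of bipotentials from the graph alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bipotentials represent non associated constitutive laws in the way in which
Fenchel's inequality represents the associated ones. Buliga, de Saxc\'e and
Vall\'ee obtained a bipotential from a convex lagrangian cover of the graph of
the law, provided that the cover is convex in the sense of Fan.

We give a construction which needs no convexity of the cover. It is an explicit
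formula of Rockafellar type which involves only the graph. In any Banach space it
applies to every union of graphs of subdifferentials which has a separation
property that we call stability. Under the remaining hypotheses of the earlier
theorem, stability is necessary, and in reflexive spaces it is automatic. We also
characterize, by a weak form of cyclic monotonicity, the regular graphs in
reflexive spaces which admit a convex lagrangian cover.
\end{abstract}

{\bf MSC-class:} 49J53; 49J52; 26B25

\section{Introduction}

Soils, metals under cyclic loading and bodies in frictional contact obey
constitutive laws which do not derive from a convex potential. Such a law is a set
$M \subset X \times Y$ of pairs of dual variables, in general not monotone.
De Saxc\'e and Feng \cite{saxfeng} proposed to describe it by a bipotential. This
is a separately convex function $b(x,y) \geq \du{x}{y}$, with equality exactly on
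$M$, which takes over the role of $\phi(x)+\phi^{*}(y)$.

Buliga, de Saxc\'e and Vall\'ee \cite{bipo1} showed that a law has a bipotential
if and only if it is a BB-graph, that is, its sections are closed and convex. The
bipotential given by their proof is infinite outside $M$. To get a useful one
they start from a convex lagrangian cover, a family of convex potentials
$\phi_{\lambda}$ whose subdifferentials fill $M$, and they form the lower envelope
\begin{equation}
b_{0}(x,y) = \inf_{\lambda} \left\{ \phi_{\lambda}(x) + \phi_{\lambda}^{*}(y) \right\} .
\label{b0}
\end{equation}
This is a bipotential if the cover is implicitly convex (\cite{bipo1}, theorem
6.7), or convex in the sense of Fan (the main theorem of \cite{bipo2}, also
\cite{survey}, theorem 12.4). The first result was extended to covers by non
separable bipotentials in \cite{bipo3}. Its hypothesis was shown to be necessary
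for a special class of covers in \cite{blurred}.

All these theorems need a cover whose envelope is already separately convex, and
they do not say whether such a cover exists. In \cite{bipo1}, section 4, the
authors ask for a method which uses only hypotheses on the graph and which returns
the separable and the Cauchy bipotentials. In \cite{bipo1}, section 5, and in
\cite{bipo2} they raise the problem of describing the covers of a graph.

In this paper we attach to $M$ an explicit function $B_{M}$ and we prove the
following.
\begin{enumerate}
\item[(1)] If $M$ is stable (definition \ref{dstable}) and is a union of graphs of
subdifferentials, then $B_{M}$ is a strong bipotential with graph $M$, and
$B_{M} \leq b_{0}$. The family of potentials is not required to be convex, compact
or continuous in $\lambda$, and the value $+\infty$ is allowed. Moreover $B_{M}$
generates all the potentials which can occur in a cover (theorem \ref{tmain}).
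\item[(2)] In a reflexive space the Fan convexity hypothesis can be deleted from
the theorem of \cite{bipo2}, if $b_{0}$ is replaced by $B_{M}$ or by the
separately convex closure of $b_{0}$. In a general Banach space this can be done
if and only if $M$ is stable (theorem \ref{tnofan}).
\item[(3)] In a reflexive space a regular BB-graph (definition \ref{dreg}) has a
convex lagrangian cover if and only if it satisfies a weak form of cyclic
monotonicity. It then has a cover which is convex in the sense of Fan (theorem
\ref{texist}).
\end{enumerate}

We work in Banach spaces, whereas \cite{bipo2} allows locally convex ones. Among
Fr\'echet spaces nothing is lost: \cite{bipo2} uses potentials with $\phi$ and
$\phi^{*}$ real valued, and then $\{\phi < \phi(0)+1\}$ is a bounded neighbourhood
of $0$, so the space is normable. Laws which are not unions of graphs of
subdifferentials, such as Coulomb's law \cite{bipo3}, are not represented by our
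construction.

The use of chains goes back to Rockafellar \cite{rocka}. Dominated functions and
the minimal cost of a path are borrowed from weak KAM theory \cite{fathi}; see
also \cite{bmw} for Lipschitz functions with subdifferential contained in a given
operator. Differential inequalities which pass to the convex envelope were
studied, in another setting, in \cite{all}. Farkhi \cite{farkhi} introduced, for
differential inclusions, a recursive notion of weak cyclic monotonicity which is
akin to the condition in (3).

\section{Notations and definitions}

Throughout, $X$ is a real Banach space and $Y = X^{*}$. Both norms are written
$\|\cdot\|$. The space $X$ has the norm topology and $Y$ has the Mackey topology of
the duality, which is the norm topology if $X$ is reflexive. For convex sets and
functions on $Y$, closed and lower semicontinuous (lsc) therefore mean weak*
closed and weak* lsc.

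Put $\bar{\R} = \R \cup \{+\infty\}$, $\sup \emptyset = -\infty$ and
$\inf \emptyset = +\infty$. For $u: X \to \bar{\R}$ we write
$\dom u = \{u < +\infty\}$, $u^{*}$ for the Fenchel conjugate and $u^{**}$ for the
biconjugate, defined on $X$. The norm lsc envelope of $u$ is $\bar{u}$.
Subdifferentials of functions on $Y$ are taken in $X$, and every subdifferential
is empty outside the domain of the function.

A {\it potential} is a convex lsc function $\phi: X \to \bar{\R}$ with non empty
domain. Its directional derivative at $a \in \dom \phi$ is
$\phi'(a;v) = \inf_{t>0} (\phi(a+tv)-\phi(a))/t$. The graph of $\partial \phi$ is
$$M(\phi) = \left\{ (x,y) \mid \phi(x)+\phi^{*}(y) = \du{x}{y} \right\} .$$

\begin{defi}
The sections of a set $M \subset X \times Y$ are $m(x) = \{y \mid (x,y) \in M\}$
and $m^{*}(y) = \{x \mid (x,y) \in M\}$. We denote by $\cP(M)$ the set of all
potentials $\phi$ with $M(\phi) \subset M$.
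\end{defi}

\section{Bipotentials}

This section collects what we need from \cite{bipo1}, \cite{bipo2} and \cite{bipo3}.

\begin{defi}
Let $b: X \times Y \to \bar{\R}$ be convex and lsc in each argument, with
$b(x,y) \geq \du{x}{y}$ everywhere. It is a bipotential if, for all $(x,y)$,
$$y \in \partial b(\cdot,y)(x) \ \Longleftrightarrow \ x \in \partial b(x,\cdot)(y)
\ \Longleftrightarrow \ b(x,y) = \du{x}{y} .$$
The set where the last equality holds is the graph $M(b)$. The function $b$ is a
strong bipotential if the infimum of $b(x,y) - \du{x}{y}$ over either variable,
the other being fixed, is always $0$ or $+\infty$.
\end{defi}

A strong bipotential is a bipotential, because each of the two inclusions says
that one of these infima is finite and attained at $(x,y)$.

\begin{defi}
A non empty set $M \subset X \times Y$ is a BB-graph if all its sections are
closed and convex. A convex lagrangian cover of $M$ is a family of potentials
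$\phi_{\lambda}$, indexed by a compact space $\Lambda$, such that
$M = \bigcup_{\lambda} M(\phi_{\lambda})$ and such that
$\phi_{\lambda}(x) + \phi_{\lambda}^{*}(y)$ is lsc in $(\lambda,x)$ for fixed $y$
and in $(\lambda,y)$ for fixed $x$.
\end{defi}

Two further conditions on a cover are used in \cite{bipo2}. The second one is
called there Fan bi-implicit convexity.
\begin{enumerate}
\item[(A)] For all $x$ and $y$ the functions $\lambda \mapsto \phi_{\lambda}(x)$
and $\lambda \mapsto \phi_{\lambda}^{*}(y)$ are real valued and continuous.
\item[(F)] Given $x \in X$, $\lambda_{1}, \lambda_{2} \in \Lambda$ and
$\alpha \in [0,1]$, there is $\lambda \in \Lambda$ such that for all $z \in X$
$$\phi_{\lambda}(x) - \phi_{\lambda}(z) \leq
\alpha \left( \phi_{\lambda_{1}}(x) - \phi_{\lambda_{1}}(z) \right) +
(1-\alpha) \left( \phi_{\lambda_{2}}(x) - \phi_{\lambda_{2}}(z) \right) ,$$
and the family $\phi_{\lambda}^{*}$ has the same property on $Y$.
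\end{enumerate}

\begin{thm} (Buliga, de Saxc\'e, Vall\'ee \cite{bipo2})
If a convex lagrangian cover of a BB-graph $M$, with $\Lambda$ Hausdorff, satisfies
(A) and (F), then its envelope (\ref{b0}) is a bipotential with graph $M$.
\label{told}
\end{thm}

\section{Main result}

In a BB-graph, a point $y \notin m(x)$ can be separated from $m(x)$ by a vector
$v$. We shall ask that the separation persist for the neighbouring sections
$m(z)$, the vector being allowed to change into $v + s(x-z)$.

\begin{defi}
For a non empty set $M \subset X \times Y$ define, with values in $[-\infty,+\infty]$,
\begin{align*}
p(x,v) &= \inf_{s \geq 0, \, r>0} \ \sup \left\{ \du{v+s(x-z)}{w} \mid (z,w) \in M, \ \|z-x\|<r \right\} , \\
q(y,\eta) &= \inf_{s \geq 0, \, r>0} \ \sup \left\{ \du{z}{\eta+s(y-w)} \mid (z,w) \in M, \ \|w-y\|<r \right\} .
\end{align*}
The graph $M$ is stable if for every $(x,y) \notin M$ there are $v \in X$ and
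$\eta \in Y$ such that $p(x,v) < \du{v}{y}$ and $q(y,\eta) < \du{x}{\eta}$.
\label{dstable}
\end{defi}

We have $p(x,tv) = t\,p(x,v)$ for $t>0$, and $p(x,v) \geq \du{v}{y}$ for
$y \in m(x)$. Hence, if $M$ is stable,
\begin{equation}
m(x) = \left\{ y \mid \du{v}{y} \leq p(x,v) \mbox{ for all } v \in X \right\} ,
\label{sect}
\end{equation}
and likewise for $m^{*}$. In particular stable graphs are BB-graphs. If only $s=0$
were allowed, we would get Cesari's property (Q) for $m$ and $m^{*}$ (see
\cite{hou}), which thus implies stability. The sections of a stable graph may be
empty or unbounded. Several classes of stable graphs are given in section
\ref{sappl}.

\begin{defi}
The cost of a step from $a$ to $a'$ is
$$\ell(a,a') = \sup_{c \in [a,a']} p(c,a'-a) .$$
A chain is a sequence $x_{0},\dots,x_{n}$ in $X$, $n \geq 0$, with
$\ell(x_{k-1},x_{k}) < +\infty$ for all $k$. We put
$$B_{M}(x,y) = \sup \Big\{ \du{x_{n}}{y} - \sum_{k=1}^{n} \ell(x_{k-1},x_{k})
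\ \Big| \ x_{0},\dots,x_{n} \mbox{ is a chain, } x_{0} = x \Big\} .$$
A function $u: X \to \bar{\R}$ is dominated if $u(a') \leq u(a) + \ell(a,a')$ for
all $a \in \dom u$ and $a' \in X$.
\end{defi}

The chain with $n=0$ gives $B_{M}(x,y) \geq \du{x}{y}$.

We recall four classical results. Here $\phi$ is a potential, $a \in \dom \phi$,
$\eps>0$, and $\partial_{\eps}\phi(a)$ is the set of $w$ with
$\phi(a)+\phi^{*}(w) \leq \du{a}{w} + \eps$.
\begin{enumerate}
\item[(R1)] (\cite{zali}, theorem 2.4.11) For every $v \in X$,
$$\sup_{w \in \partial_{\eps}\phi(a)} \du{v}{w} =
\inf_{t>0} \frac{\phi(a+tv)-\phi(a)+\eps}{t} \geq \phi'(a;v) .$$
\item[(R2)] (Br\o ndsted, Rockafellar \cite{br}) If $N$ is an equivalent norm on
$X$ and $w_{0} \in \partial_{\eps^{2}}\phi(a)$, there is $(z,w) \in M(\phi)$ with
$N(z-a) \leq \eps$ and $|\du{h}{w-w_{0}}| \leq \eps N(h)$ for all $h \in X$.
\item[(R3)] (Ekeland \cite{ekeland}) Let $F: X \to \bar{\R}$ be lsc with finite
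infimum, let $F(a) \leq \inf F + \eps^{2}$ and $\kappa>0$. There is $z$ with
$F(z) \leq F(a)$, $\kappa \|z-a\| \leq \eps^{2}$ and
$F(z') \geq F(z) - \kappa\|z'-z\|$ for all $z'$.
\item[(R4)] (A case of Fan \cite{kyfan}, theorem 2) Let $K$, $C$ be non empty
convex sets, with $K$ compact Hausdorff. If $g: K \times C \to \R$ is affine in
each argument and continuous in the first, then
$\min_{K} \sup_{C} g = \sup_{C} \min_{K} g$.
\end{enumerate}

A lower envelope can always be convexified. The difficulty is that this may create
contact points with the duality product outside $M$. For stable graphs this does
not happen.

\begin{thm}
Let $X$ be a Banach space and $M \subset X \times Y$ a stable graph.
\begin{enumerate}
\item[(a)] $B_{M}$ is a strong bipotential and
\begin{equation}
B_{M}(x,y) = \inf \left\{ \phi(x)+\phi^{*}(y) \mid \phi \in \cP(M) \right\} .
\label{dual}
\end{equation}
The infimum is attained whenever it is finite.
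\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $M(B_{M}) = M$;
\item[(ii)] $M = \bigcup_{\lambda} M(\phi_{\lambda})$ for some family of
potentials, indexed by an arbitrary set;
\item[(iii)] $\du{x_{n}-x_{0}}{y_{0}} \leq \sum_{k=1}^{n} \ell(x_{k-1},x_{k})$ for
every chain and every $y_{0} \in m(x_{0})$.
\end{enumerate}
\item[(c)] $\cP(M)$ consists of the functions, not identically $+\infty$, of the form
$$\phi(x) = \sup_{y \in D} \left\{ B_{M}(x,y) - h(y) \right\} ,
\qquad \emptyset \neq D \subset Y, \quad h: D \to \R .$$
\end{enumerate}
\label{tmain}
\end{thm}

The proof rests on three lemmas, in which $M$ is a fixed stable graph.

\begin{lema}
Every $\phi \in \cP(M)$ is dominated.
\label{l1}
\end{lema}

\paragraph{Proof.}
We first show that $\phi'(a;v) \leq p(a,v)$ for $a \in \dom \phi$ and $v \in X$.
Take real numbers $\alpha < \phi'(a;v)$ and $\eps \in (0,1)$. By (R1) there is
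$w_{0} \in \partial_{\eps^{2}}\phi(a)$ with $\du{v}{w_{0}} > \alpha$. Following
Borwein \cite{borwein}, apply (R2) with the norm $N(h) = \|h\| + |\du{h}{w_{0}}|$.
We get $(z,w) \in M(\phi) \subset M$ with $\|z-a\| \leq \eps$,
$|\du{a-z}{w}| \leq \eps + \eps^{2}$ and
$$\du{v}{w} \geq \du{v}{w_{0}} - \eps |\du{v}{w_{0}}| - \eps\|v\|
\geq \alpha - \eps|\alpha| - \eps\|v\| .$$
The last inequality holds because $t \mapsto t - \eps|t|$ is increasing. So, for
every $s \geq 0$,
$$\du{v+s(a-z)}{w} \geq \alpha - \eps \left( |\alpha| + \|v\| + 2s \right) .$$
Letting $\eps \to 0$ with $s$ and $r$ fixed, we find $p(a,v) \geq \alpha$, as required.

Now let $a \in \dom\phi$ and let $\beta > \ell(a,a')$ be real. The set of
$t \in [0,1]$ with $\phi(a+t(a'-a)) \leq \phi(a) + \beta t$ is closed and contains
$0$. Let $t_{0}$ be its maximum and $c = a + t_{0}(a'-a)$. Since
$\phi'(c;a'-a) \leq p(c,a'-a) < \beta$, we cannot have $t_{0}<1$. Hence
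$\phi(a') \leq \phi(a)+\beta$. $\quad \blacksquare$

\medskip

The next lemma is a Fermat rule for dominated functions, which need not be convex.

\begin{lema}
Let $u$ be dominated, let $\bar{u}(x)$ be finite, and let $K \subset Y$ be non
empty, convex and weak* compact. If
$$\bar{u}(x') \geq \bar{u}(x) + \min_{w \in K} \du{x'-x}{w} \quad \mbox{for all } x' \in X,$$
then $K \cap m(x) \neq \emptyset$.
\label{l2}
\end{lema}

\paragraph{Proof.}
Let $C$ be the set of $(v,\alpha) \in X \times \R$ for which there are $s \geq 0$
and $r>0$ such that
\begin{equation}
\du{v+s(x-z)}{w} \leq \alpha \quad \mbox{for all } (z,w) \in M \mbox{ with } \|z-x\|<r .
\label{eC}
\end{equation}
This set contains $(0,0)$ and all pairs with $p(x,v)<\alpha$. It is convex: take
the convex combination of the numbers $s$ and the smaller of the radii.

Fix $(v,\alpha) \in C$, with its $s$ and $r$, and $t>0$ with $st<1$ and $t\|v\|<r$.
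Put $v_{a} = v + s(x-a)$. If $a$ is close enough to $x$, all the points
$c = a + \tau v_{a}$, $0 \leq \tau \leq t$, satisfy $\|c-x\|<r$. From the identity
$$v + s(x-z) = (1-s\tau)v_{a} + s(c-z)$$
and from (\ref{eC}) we get $p(c,(1-s\tau)v_{a}) \leq \alpha$. By homogeneity,
$$\ell(a,a+tv_{a}) \leq t\alpha_{t} , \qquad
\alpha_{t} = \max \left\{ \alpha , \ \alpha/(1-st) \right\} .$$
Choose $a_{k} \to x$ in $\dom u$ with $u(a_{k}) \to \bar{u}(x)$. For large $k$ we
have $u(a_{k}+tv_{a_{k}}) \leq u(a_{k}) + t\alpha_{t}$, hence
$\bar{u}(x+tv) \leq \bar{u}(x) + t\alpha_{t}$. The hypothesis now gives
$\min_{K} \du{v}{\cdot} \leq \alpha_{t}$. Letting $t \to 0$ we obtain
$\min_{K} \du{v}{\cdot} \leq \alpha$.

Apply (R4) to $g(w,(v,\alpha)) = \du{v}{w} - \alpha$. We get a single $w \in K$
with $\du{v}{w} \leq \alpha$ for all $(v,\alpha) \in C$. Then
$\du{v}{w} \leq p(x,v)$ for all $v$, and $w \in m(x)$ by (\ref{sect}).
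$\quad \blacksquare$

\medskip

The last lemma is the key point: convexification does not lead out of $M$.

\begin{lema}
Let $u$ be dominated, with non empty domain and with a continuous affine minorant.
Then $u^{**} \in \cP(M)$.
\label{l3}
\end{lema}

\paragraph{Proof.}
The function $u^{**}$ is a potential with conjugate $u^{*}$. Suppose that
$(x,y) \in M(u^{**})$ but $(x,y) \notin M$. Then $u^{*}(y)$ is finite and
$x \in \partial u^{*}(y)$. By stability there are $\eta \in Y$, $s \geq 0$ and
$r,\gamma>0$ such that $\du{z}{\eta+s(y-w)} \leq \du{x}{\eta} - 3\gamma$ for all
$(z,w) \in M$ with $\|w-y\|<r$. Decrease $r$ so that $sr\|x\| \leq \gamma$. Then
\begin{equation}
\du{z-x}{\eta+s(y-w)} \leq -2\gamma \quad \mbox{for all } (z,w) \in M \mbox{ with } \|w-y\|<r .
\label{esep}
\end{equation}
Fix $t>0$ with $st<1$ and $t\|\eta\|<r$, and put
$$f(z) = \bar{u}(z) - \du{z}{y} + u^{*}(y) \geq 0 , \qquad
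\xi(z) = \du{z-x}{\eta} + \gamma .$$
If we had $f \geq t\xi$ everywhere, we would get
$u^{*}(y+t\eta) \leq u^{*}(y) + t\du{x}{\eta} - t\gamma$, contrary to
$x \in \partial u^{*}(y)$. So there is $z_{0}$ with $f(z_{0}) < t\xi(z_{0})$. Define
$$H(z) = t \min \left\{ \xi(z), \xi(z_{0}) \right\} , \qquad F = f - H .$$
The function $F$ is lsc and bounded below, and $\inf F < 0$. As a function of
$\xi$, $H$ is non decreasing and $t$-Lipschitz, so
\begin{equation}
H(z') - H(z) \geq \min_{0 \leq \tau \leq t} \du{z'-z}{\tau\eta} .
\label{eH}
\end{equation}

Let $0 < \eps < \min\{1, r - t\|\eta\|\}$. Choose $a$ with
$F(a) < \min\{0, \inf F + \eps^{2}\}$, and apply (R3) with the Cerami type constant
$\kappa = \eps/(1+\|a-x\|)$. The resulting point $z$ satisfies
$$\kappa\|z-x\| \leq \kappa\|z-a\| + \kappa\|a-x\| \leq 2\eps .$$
It also satisfies $F(z)<0$. Therefore $\bar{u}(z)$ is finite and $\xi(z)>0$, that
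is $\du{z-x}{\eta} > -\gamma$. By (\ref{eH}) and the last inequality of (R3), the
hypothesis of lemma \ref{l2} holds at $z$ for
$$K = \left\{ y + \tau\eta + e \mid 0 \leq \tau \leq t , \ e \in Y, \ \|e\| \leq \kappa \right\} .$$
Thus some $w = y+\tau\eta+e \in K$ belongs to $m(z)$. Since
$\|w-y\| \leq t\|\eta\|+\eps < r$ and $0 < 1-s\tau \leq 1$, inequality (\ref{esep})
gives
$$-2\gamma \geq (1-s\tau)\du{z-x}{\eta} - s\du{z-x}{e} \geq -\gamma - 2s\eps .$$
This is false for small $\eps$. $\quad \blacksquare$

\medskip

By lemmas \ref{l1} and \ref{l3},
\begin{equation}
\cP(M) \mbox{ is exactly the set of dominated potentials.}
\label{char}
\end{equation}

\paragraph{Proof of theorem \ref{tmain}.}
{\bf (Step 1.)} Let $\phi \in \cP(M)$ and $x \in \dom \phi$. Along a chain starting
at $x$, lemma \ref{l1} gives $\phi(x_{n}) - \phi(x) \leq \sum_{k} \ell(x_{k-1},x_{k})$.
Hence
\begin{equation}
B_{M}(x,y) \leq \phi(x) + \phi^{*}(y) \quad \mbox{for all } \phi \in \cP(M), \ x \in X, \ y \in Y .
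\label{upper}
\end{equation}

{\bf (Step 2.)} Fix $x$ such that $B_{M}(x,\cdot)$ is not identically $+\infty$.
Let $u(z)$ be the infimum of $\sum_{k}\ell(x_{k-1},x_{k})$ over the chains from $x$
to $z$. By definition $u^{*} = B_{M}(x,\cdot)$, so $u$ has a continuous affine
minorant. Moreover $u(x) \leq 0$, and $u$ is dominated, because a step of cost less
than $+\infty$ can be appended to any chain. By lemma \ref{l3} the function
$\varphi_{x} = u^{**}$ belongs to $\cP(M)$. We have $\varphi_{x}(x) \leq 0$, and
(\ref{upper}) for $\varphi_{x}$ gives the opposite inequality. Thus
\begin{equation}
\varphi_{x} \in \cP(M) , \qquad \varphi_{x}(x) = 0 , \qquad
\varphi_{x}^{*} = B_{M}(x,\cdot) .
\label{ephi}
\end{equation}
Together with (\ref{upper}) this proves (\ref{dual}), including the attainment.

{\bf (Step 3.)} Fix $y$ such that $u = B_{M}(\cdot,y)$ is not identically
$+\infty$. For $a \in \dom u$, relations (\ref{upper}), (\ref{ephi}) and lemma
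\ref{l1} give
$$u(a') \leq \varphi_{a}(a') + \varphi_{a}^{*}(y) \leq \ell(a,a') + u(a) .$$
So $u$ is dominated, and $u \geq \du{\cdot}{y}$. By lemma \ref{l3} the function
$\psi_{y} = u^{**}$ belongs to $\cP(M)$, and $\psi_{y}^{*}(y) = u^{*}(y) \leq 0$. By
(\ref{upper}),
$u \leq \psi_{y} + \psi_{y}^{*}(y) \leq \psi_{y} \leq u$. Therefore
\begin{equation}
\psi_{y} \in \cP(M) , \qquad \psi_{y}^{*}(y) = 0 , \qquad \psi_{y} = B_{M}(\cdot,y) .
\label{epsi}
\end{equation}
By (\ref{ephi}) and (\ref{epsi}), $B_{M}$ is convex and lsc in each argument. The
partial infima of $B_{M} - \du{\cdot}{\cdot}$ which are not $+\infty$ equal
$-\varphi_{x}(x) = 0$ and $-\psi_{y}^{*}(y) = 0$. This proves (a).

{\bf (Step 4.)} By (a), $M(B_{M})$ is the union of the sets $M(\phi)$,
$\phi \in \cP(M)$. So $M(B_{M}) \subset M$, and (i) is equivalent to (ii).
Condition (iii) says precisely that $M \subset M(B_{M})$. This proves (b).

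{\bf (Step 5.)} A function as in (c) is, by (\ref{epsi}), a supremum of dominated
potentials. It is thus a dominated potential, and it belongs to $\cP(M)$ by
(\ref{char}). Conversely, let $\phi \in \cP(M)$. For $y \in D = \dom \phi^{*}$,
$$\du{x}{y} - \phi^{*}(y) \leq B_{M}(x,y) - \phi^{*}(y) \leq \phi(x) .$$
Taking the supremum over $y$ gives the representation with $h = \phi^{*}$.
$\quad \blacksquare$

\section{Applications to convex lagrangian covers}
\label{sappl}

We now return to the setting of theorem \ref{told}.

\begin{defi}
Let $X$ be reflexive. A BB-graph $M$ is regular if $m$ and $m^{*}$ have non empty
values and are locally bounded, and if $M$ contains the limit of every sequence of
its points which converges in norm in one variable and weakly in the other.
\label{dreg}
\end{defi}

In finite dimension the last condition just says that $M$ is closed.

\begin{lema}
A regular BB-graph is stable, and $p(x,v) = \max_{y \in m(x)} \du{v}{y}$.
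\label{lreg}
\end{lema}

\paragraph{Proof.}
If $(z_{k},w_{k}) \in M$ and $z_{k} \to x$, a subsequence of $(w_{k})$ converges
weakly to a point of the weakly compact set $m(x)$. Taking $s=0$ we get
$p(x,v) \leq \max_{m(x)} \du{v}{\cdot}$, and the opposite inequality always holds.
The same argument applies to $q$. Since the sections are closed and convex,
stability follows from the Hahn--Banach theorem. $\quad \blacksquare$

\begin{thm}
Let $X$ be a Banach space and $\lambda \mapsto \phi_{\lambda}$ a convex lagrangian
cover of a BB-graph $M$, satisfying (A). Let $\hat{b}$ be the greatest minorant of
the envelope $b_{0}$ which is convex and lsc in each argument. The following are
equivalent:
\begin{enumerate}
\item[(i)] $M$ is stable;
\item[(ii)] $B_{M} \leq \hat{b}$, and both are real valued strong bipotentials with
graph $M$;
\item[(iii)] some bipotential $b \leq b_{0}$ has graph $M$.
\end{enumerate}
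If $X$ is reflexive, then $M$ is regular and these statements are always true.
\label{tnofan}
\end{thm}

Under the hypotheses of theorem \ref{told} we have $\hat{b} = b_{0}$ and (iii)
holds. So theorem \ref{tmain} applies to every graph in a Banach space to which
theorem \ref{told} applies.

\paragraph{Proof.}
By (A), $\sup_{\lambda}\phi_{\lambda}$ is a real valued potential, hence
continuous, and $\phi_{\lambda} \geq - \max_{\mu} \phi_{\mu}^{*}(0)$. The convex
functions $\phi_{\lambda}$ are therefore uniformly bounded near each point, hence
locally equi-Lipschitz. The same is true of the $\phi_{\lambda}^{*}$, for the norm
of $Y$.

(i) $\Rightarrow$ (ii). Theorem \ref{tmain} shows that $B_{M}$ is a strong
bipotential with graph $M$ and that, for every $\lambda$,
$$B_{M}(x,y) \leq \hat{b}(x,y) \leq \phi_{\lambda}(x) + \phi_{\lambda}^{*}(y) < +\infty .$$
It follows that $M(\hat{b}) = M$ and that all partial infima of
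$\hat{b} - \du{\cdot}{\cdot}$ vanish.

(ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i). Let $(x,y) \notin M$, so that $b(x,y) > \du{x}{y}$. The
convex lsc function $b(x,\cdot)$ has an affine minorant $\du{x'}{\cdot} - \gamma$,
with $x' \in X$, such that $\gamma < \du{x'-x}{y}$. From
$b(x,\cdot) \leq \phi_{\lambda}(x) + \phi_{\lambda}^{*}$ we get
$\phi_{\lambda}(x') - \phi_{\lambda}(x) \leq \gamma$ for all $\lambda$. If
$(z,w) \in M(\phi_{\lambda})$ and $z$ is near $x$, then
$$\du{x'-z}{w} \leq \phi_{\lambda}(x') - \phi_{\lambda}(z) \leq \gamma + L\|z-x\| ,$$
with $L$ independent of $\lambda$. The choice $s=1$ gives
$p(x,x'-x) \leq \gamma < \du{x'-x}{y}$. The argument for $q$ is symmetric.

Finally let $X$ be reflexive. Continuous convex functions are subdifferentiable, so
the sections of $M$ are non empty. They are locally bounded by the equi-Lipschitz
property. Let $(z_{k},w_{k}) \in M(\phi_{\lambda_{k}})$, with $z_{k} \to x$ in norm
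and $w_{k} \to y$ weakly. Along a subnet $\lambda_{k} \to \lambda$. By (A), the
equi-Lipschitz property and the boundedness of $(w_{k})$, we may pass to the limit in
$$\phi_{\lambda_{k}}(x') \geq \phi_{\lambda_{k}}(z_{k}) + \du{x'-z_{k}}{w_{k}} .$$
Thus $(x,y) \in M(\phi_{\lambda}) \subset M$. The case where the two convergences
are exchanged is symmetric. So $M$ is regular, and lemma \ref{lreg} gives (i).
$\quad \blacksquare$

\medskip

For regular graphs the existence of a cover can be read off finite subsets of $X$.

\begin{thm}
Let $X$ be reflexive and $M$ a regular BB-graph. The following are equivalent:
\begin{enumerate}
\item[(i)] $M$ has a convex lagrangian cover;
\item[(ii)] for every $(x_{0},y_{0}) \in M$ and all $x_{1},\dots,x_{n} \in X$ there
exist $y_{k} \in m(x_{k})$ with
$$\sum_{k=1}^{n} \du{x_{k}-x_{k-1}}{y_{k}-y_{0}} \geq 0 ;$$
\item[(iii)] $M$ has a convex lagrangian cover satisfying (F), with $\Lambda$
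Hausdorff and all $\phi_{\lambda}$, $\phi_{\lambda}^{*}$ real valued.
\end{enumerate}
In this case $B_{M}$ is a real valued strong bipotential with graph $M$, and
\begin{equation}
B_{M}(x,y) = \du{x}{y} + \sup_{\substack{n \geq 1, \ x_{0} = x \\ x_{1},\dots,x_{n} \in X}}
\ \min_{y_{k} \in m(x_{k})} \ \sum_{k=1}^{n} \du{x_{k}-x_{k-1}}{y-y_{k}} .
\label{simple}
\end{equation}
\label{texist}
\end{thm}

With ``for all $y_{k}$'' in place of ``there exist $y_{k}$'', condition (ii) would
be cyclic monotonicity.

\paragraph{Proof.}
By lemma \ref{lreg}, $\ell$ is real valued, and $\ell(a,a') \leq L\|a'-a\|$ on any
ball where $m$ is bounded by $L$. So the dominated functions with non empty domain
are real valued and locally equi-Lipschitz. This applies to every
$\phi \in \cP(M)$. Exchanging $X$ and $Y$, we see that $\phi^{*}$ is real valued too.

(i) $\Rightarrow$ (ii). Take $\lambda$ with $(x_{0},y_{0}) \in M(\phi_{\lambda})$.
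Since $\phi_{\lambda}$ is continuous, we can choose
$y_{k} \in \partial\phi_{\lambda}(x_{k})$. The inequality is the cyclic
monotonicity of $\partial\phi_{\lambda}$.

(ii) $\Rightarrow$ (iii). Let $a \neq a'$ and $c \in [a,a')$. Condition (ii) with
$n=1$, $x_{0}=c$, $x_{1}=a'$ gives $p(c,a'-a) \leq p(a',a'-a)$. Hence
$$\ell(a,a') = \max_{w \in m(a')} \du{a'-a}{w} .$$
This proves (\ref{simple}) and turns (ii) into condition (iii) of theorem
\ref{tmain}(b). So $M(B_{M}) = M$, the graph $M$ is the union of the $M(\phi)$ with
$\phi \in \cP(M)$, and $B_{M}$ is real valued by (\ref{upper}).

Give $\Lambda = \{ \phi \in \cP(M) \mid \phi(0) = 0 \}$ the topology of pointwise
convergence. By (\ref{char}), $\Lambda$ is the set of real valued convex dominated
functions which vanish at $0$. It is a closed subset of
$\prod_{x \in X} [-\ell(x,0), \ell(0,x)]$, hence compact Hausdorff. The map
$(\phi,x) \mapsto \phi(x)$ is continuous by the equi-Lipschitz property. The map
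$(\phi,y) \mapsto \phi^{*}(y)$ is lsc, as a supremum of continuous maps. Thus
$\Lambda$ is a convex lagrangian cover of $M$. Taking conjugates in (\ref{upper})
and using (\ref{ephi}) and (\ref{epsi}), we find, for all $\phi \in \Lambda$ and
all $z$, $w$,
$$\varphi_{x}(x) - \varphi_{x}(z) \leq \phi(x) - \phi(z) , \qquad
\psi_{y}^{*}(y) - \psi_{y}^{*}(w) \leq \phi^{*}(y) - \phi^{*}(w) .$$
So (F) holds, with the elements $\varphi_{x} - \varphi_{x}(0)$ and
$\psi_{y} - \psi_{y}(0)$ of $\Lambda$.

(iii) $\Rightarrow$ (i) is clear. $\quad \blacksquare$

\medskip

In finite dimension this cover also satisfies (A). Indeed,
$\phi^{*}(y) = \max_{x \in m^{*}(y)} \{ \du{x}{y} - \phi(x) \}$, and convergence in
$\Lambda$ is uniform on the compact set $m^{*}(y)$. In finite dimension, therefore,
the graphs which have a cover as in theorem \ref{told} are exactly the regular
BB-graphs with property (ii).

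The first two examples below show that $B_{M}$ passes the tests proposed in
\cite{bipo1}, section 4. The others show the role of our hypotheses.

\medskip

{\bf Examples.} {\bf (1.)} (Separable bipotential) Every maximal monotone graph
$M$ is stable. If $(x,y) \notin M$, take $(x',y') \in M$ with $\du{x'-x}{y'-y}<0$.
For $(z,w) \in M$ we have $\du{x'-z}{w} \leq \du{x'-z}{y'}$. With $s=1$ this gives
$p(x,x'-x) \leq \du{x'-x}{y'} < \du{x'-x}{y}$, and $q$ is treated in the same way.
By \cite{rocka}, $M(\phi)$ is maximal monotone and determines the potential $\phi$
up to a constant. So (\ref{dual}) gives $B_{M(\phi)}(x,y) = \phi(x)+\phi^{*}(y)$.

{\bf (2.)} (Cauchy bipotential) Let $X=Y$ be a Hilbert space of dimension at least
$2$ and $M = \{ (x,y) \mid \du{x}{y} = \|x\|\,\|y\| \}$. Since $m(0) = Y$, no cover
satisfies (A). For $z \neq 0$ we have $m(z) = [0,\infty)z$, so $p(c,v) \leq 0$
whenever $\du{v}{c}<0$. For $(x,y) \notin M$ the vector $v = y/\|y\| - x/\|x\|$ thus
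satisfies $p(x,v) \leq 0 < \du{v}{y}$. By symmetry $M$ is stable.

The potentials $\lambda\|x\|^{2}/2$, $\lambda>0$, belong to $\cP(M)$, hence
$B_{M}(x,y) \leq \|x\|\,\|y\|$. Conversely, let $x,y \neq 0$, $n \geq 3$ and
$0<\rho<\cos(\pi/n)$. Choose $x_{0}=x, x_{1},\dots,x_{n}$ with
$\|x_{k}\| = \rho^{k}\|x\|$, with angles at most $\pi/n$ between consecutive
vectors, and with $x_{n}$ a positive multiple of $y$. For $c \in [x_{k-1},x_{k}]$ we
have $\du{x_{k}-x_{k-1}}{c} \leq \du{x_{k}-x_{k-1}}{x_{k}} < 0$. So every step has
cost at most $0$, and $B_{M}(x,y) \geq \rho^{n}\|x\|\,\|y\|$. As
$\cos^{n}(\pi/n) \to 1$, we conclude that $B_{M}(x,y) = \|x\|\,\|y\|$.

{\bf (3.)} (The envelope must be modified) Let $X=Y=\R$. Let
$\phi_{\alpha,\beta}(x)$ equal $\alpha x^{2}/2$ for $x \geq 0$ and $\beta x^{2}/2$
for $x \leq 0$, with $(\alpha,\beta)$ in
$([1,2] \times \{1\}) \cup (\{1\} \times [1/2,1])$. This is a cover, satisfying (A),
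of the BB-graph $\{ x \leq y \leq \max(2x, x/2) \}$. For $x<0<y$,
$$b_{0}(x,y) = \min \left\{ \frac{x^{2}}{2} + \frac{y^{2}}{4} , \
\frac{x^{2}}{4} + \frac{y^{2}}{2} \right\} ,$$
which is convex in neither argument. None of the construction theorems of
\cite{bipo1}, \cite{bipo2}, \cite{bipo3} applies to this cover, while theorem
\ref{tnofan} does.

{\bf (4.)} (Stability is not automatic without reflexivity) Let $X=c_{0}$,
$Y=\ell^{1}$, $a = (2^{-k})_{k \geq 1}$ and, for $\lambda \in [-1,1]$,
$$\phi_{\lambda}(x) = \tfrac{1}{2}\|x\|^{2} + \lambda \du{x}{a} , \qquad
\phi_{\lambda}^{*}(y) = \tfrac{1}{2}\|y-\lambda a\|^{2} .$$
This is a cover of $M = \bigcup_{\lambda} M(\phi_{\lambda})$ which satisfies (A).
The section $m(x) = \partial\phi_{0}(x) + [-1,1]a$ is convex and weak* compact. All
subgradients of $\phi_{0}$ have finite support, so for each $y$ at most one of the
sets $\partial\phi_{\lambda}^{*}(y)$ is non empty. Thus $M$ is a BB-graph.

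Take $y = (1/2,-1/4,-1/8,\dots)$. Then $\|y \pm a\| = 1$ and $y \notin m(0)$. Let
$e_{n}$ have its first $n$ entries equal to $1$ and the others equal to $0$. The
choice $\lambda = \mp 1$ gives $b_{0}(\pm e_{n},y) \leq 2^{-n}$. By convexity every
bipotential $b \leq b_{0}$ has $b(0,y) = 0$, so $M(b) \neq M$. The last assertion of
theorem \ref{tnofan} therefore fails in $c_{0}$.

{\bf (5.)} (Closed BB-graphs are not enough in theorem \ref{tmain}) Let $X=Y=\R$
and $\phi_{\pm}(x) = -\sqrt{\pm x}$, with the value $+\infty$ where $\pm x<0$. The
set $M = M(\phi_{+}) \cup M(\phi_{-})$ is closed, its sections have at most one
point, and $m(0) = \emptyset$. We have $b_{0}(0,y) = 1/(4|y|)$ for $y \neq 0$. By
convexity every bipotential $b \leq b_{0}$ vanishes on $\{0\} \times \R$, so again
$M(b) \neq M$.

\end{document}
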